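# False Discovery Rate Control for Change Detection in Independent Stationary Streams, and Its Price in Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential change detection is studied for $K$ parallel data streams, each with its own change point, when the pre-change streams are known only to be mutually independent and stationary. Their laws may differ and have arbitrary serial dependence, and there are no training data. A procedure is constructed that controls the false discovery rate (FDR) at level $\alpha$ under this assumption, for every $K$ and all change points. The price of such a guarantee is determined in the standard model with i.i.d. observations and geometric change points of rate $\rho\to0$, with declared streams remaining observable. Under mild conditions on the densities, the deadline and $K$, the least average decision delay exceeds Shiryaev's optimum by a term of order $1/(\alpha^2K^2\rho)$, up to an arbitrarily small additive constant. The excess vanishes if and only if $K^2\rho\to\infty$. Controlling the familywise error rate under the same assumption forces a delay of order at least $1/\rho$ for every $K$, whereas Shiryaev's delay is of order $\log(1/\rho)$. First-order versions are given for unknown finite-alphabet Markov laws with positive transitions, and for streams that are removed once declared.

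**Index Terms**—average decision delay, false discovery rate, model-free inference, multiple change detection, stationary processes

## I. Introduction

Quickest change detection goes back to Page [2] and Shiryaev [3]. In its Bayesian form, independent observations switch from a known density to another known density at a geometric time with parameter $\rho$. Shiryaev's rule minimizes the delay for a given false alarm probability $\alpha$. For rare changes its delay is about $I^{-1}\log(1/(\alpha\rho))$, where $I$ is the Kullback-Leibler (KL) divergence.

Chen, Zhang and Poor [1] carried this problem to $K$ independent streams with separate change points. They showed that a sequential version of the Benjamini-Hochberg procedure [4] controls the false discovery rate (FDR) with an average decision delay (ADD) bounded in $K$. Their procedures for the familywise error rate (FWER) have ADD of order $\log K$. Later work treated limited communication [5] and optimal compound decisions [6], [7].

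These guarantees rest on knowledge of the pre-change behavior. The e-value procedures of [8], [9] allow dependence, but need a conditional density or an evidence process known to be valid before the change. Nonparametric monitoring of time series uses a learning sample and mixing conditions [10]. Such knowledge is often missing: in the stock price study of [1], i.i.d. Gaussian laws are fitted offline. For a single series there is also a basic obstacle, since Ryabko [11] showed that no test consistently decides whether two stationary ergodic samples have the same law.

We show that many streams can take the place of a model, provided that the error metric is the FDR. A stationary stream can imitate a change for an arbitrarily long time. However, stationarity keeps the expected number of imitating streams constant. New imitations must therefore be balanced by old ones that end, and the endings can be observed. Our results are the following.

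1. We give an audit that turns any alarm rule into a procedure with finite-sample FDR control for all independent streams that are stationary before their change points (Theorem 1).

2. In the i.i.d. model with rare geometric changes, the audit adds a delay of order $1/(\alpha^2K^2\rho)$, and every procedure with the same guarantee pays this order (Theorems 3, 6 and 7). Under the conditions of Theorem 7, Shiryaev's delay is attainable up to $o(1)$ exactly when $K\gg\rho^{-1/2}$. With the FWER in place of the FDR, the delay is at least of order $1/\rho$ for every $K$.

3. For identically distributed streams on a finite alphabet and a deadline of order $1/\rho$, we give one procedure that knows neither law. Its ADD is $o(1/\rho)$ for all distinct ergodic laws when $K\to\infty$. It is first-order optimal for Markov laws with positive transitions when $K^2\rho\log(1/\rho)\to\infty$ (Theorem 8).

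4. The results above let declared streams remain observable, as in [8]. If they are removed, as in [1], the same order of extra delay is attainable on top of a nearly first-order optimal delay, in the i.i.d. model with a deadline of order $1/\rho$ (Theorem 9).

Estimating false discoveries by an observable count is the idea behind knockoffs [12], and calibration that holds only on average over the nulls is the subject of [13]. Here no exchangeability or null law is available, and the estimate must hold at all times.

Section II sets up the problem and Section III describes the procedure. Section IV proves the FDR guarantee and the delay bounds. Sections V and VI contain the two extensions, and Section VII concludes.

## II. Problem Setup

We observe streams $X^{(k)}_1,X^{(k)}_2,\ldots$, for $k\in[K]$, up to a deadline $N$. Fix $\alpha\in(0,1/2]$.

**Definition.** A *stationary model* consists of deterministic change points $t^{(k)}\in\{1,2,\ldots,\infty\}$ and a law of the data such that $X^{(k)}_n=Y^{(k)}_n$ for $n<t^{(k)}$, where $Y^{(1)},\ldots,Y^{(K)}$ are mutually independent, strictly stationary sequences.

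The $Y^{(k)}$ need not be identically distributed or ergodic. Nothing is assumed about post-change data.

**Definition.** A *decision procedure* is a family of stopping times $T^{(k)}\le N$ for the data of all streams, possibly randomized. Stream $k$ is declared at $T^{(k)}$ if $T^{(k)}<N$. The declaration is irrevocable, and it is false if $T^{(k)}<t^{(k)}$. Let $R_n$ and $V_n$ count the declarations and the false declarations up to epoch $n$. Then

$$\mathrm{FDR}=\mathbb E\frac{V_{N-1}}{R_{N-1}\vee1},\qquad \mathrm{FWER}=P(V_{N-1}\ge1).\tag{1}$$

A procedure is *FDR-valid* if $\mathrm{FDR}\le\alpha$ in every stationary model, and *FWER-valid* is defined likewise. By conditioning, validity extends to mixtures of stationary models.

Delay is measured in a *nominal model*, the one simulated in [1] but with general densities. The streams are i.i.d., and each change point has the prior

$$\pi_m=(1-\pi_\infty)\rho(1-\rho)^{m-1},\quad m\ge1,\qquad \pi_\infty<1.\tag{2}$$

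Given its change point, a stream has independent observations with density $h_0$ before it and $h_1$ from then on. The densities have the same support. Under $h_1$, the variable $\log(h_1/h_0)$ has mean $I>0$ and finite variance. We put $b=\int\sqrt{h_0h_1}<1$, and omit the index $k$ for a generic stream.

**Definition.** The ADD of a procedure is

$$\mathrm{ADD}=\frac{\sum_k\mathbb E(T^{(k)}-t^{(k)})^+}{\sum_kP(T^{(k)}\ge t^{(k)})}.\tag{3}$$

For a symmetric procedure this equals $\mathbb E[T-t\mid T\ge t]$. When $\pi_\infty=0$, let $d(a)$ be the infimum of $\mathbb E[T-t\mid T\ge t]$ over randomized single-stream stopping times with $P(T<t)\le a$. This is Shiryaev's optimal delay.

Throughout, $\rho^{-1}\le N\le\rho^{-2}$. Limits are taken as $\rho\to0$ with $\alpha$, $\pi_\infty$, the densities and the tuning constants fixed. Terms $o(1)$ in Section IV are uniform in $K$, $N$ and the procedure. Unless stated otherwise, positive constants $c,C$ depend only on $h_0,h_1,\pi_\infty$ and on any subscript shown. A quantity is *negligible* if it is $o(\rho^j)$ for every $j$.

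## III. Decision Procedures

The procedure MD-Audit has three inputs:

- *alarm times* $\tau^{(k)}$, which may be arbitrary stopping times;
- *markers* $Z^{(k)}_n=\varphi_k(X^{(k)}_{n-w+1},\ldots,X^{(k)}_n)\in\{0,1\}$ for $n\ge w$, where the window length $w$ and the functions $\varphi_k$ are fixed in advance;
- a parameter $\delta\in(0,1)$.

A marker equal to 1 means that the stream currently looks changed. The marker *drops* at $n>w$ if $Z_{n-1}=1$ and $Z_n=0$. An alarm with $\tau\le n$ is *standing* at $n$ if $\tau\ge w$ and $Z_u=1$ for all $\tau\le u\le n$. Otherwise it has *lapsed*.

Let $M_n$ be the number of alarms up to $n$, and let $F_n$ be the number of these that have lapsed. Let $D_n$ be the number of drops in all streams up to $n$, and put $B=\sum_kZ^{(k)}_w$. The audit *passes* at $n\ge w$ if

$$F_n+4B+2\log_2(D_n+2)+7/\delta\le(1-\delta)\alpha M_n.\tag{4}$$

**Algorithm 1: MD-Audit**

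1) Observe all streams up to $n=w$ and compute $B$.
2) If $n\ge N$, stop. Otherwise update $M_n$, $F_n$ and $D_n$.
3) If (4) holds, declare every undeclared stream with $\tau^{(k)}\le n$.
4) Increase $n$ by 1, sample all streams, and go to 2).

For the nominal model we choose the inputs as follows. Let $\Lambda_{m,n}=\prod_{u=m}^nh_1(X_u)/h_0(X_u)$, with empty products equal to 1. Each stream raises its alarm when its posterior odds of a change reach $A$:

$$\Omega_n=\frac{\sum_{m\le n}\pi_m\Lambda_{m,n}}{P(t>n)},\qquad \tau_A=\min\{n\ge1:\Omega_n\ge A\}.\tag{5}$$

Fix $\delta\in(0,1/12]$ and put $\beta=(1-6\delta)\alpha$. We use one of two thresholds.

- **(T1)** Take $A=(1-\beta)/\beta$.
- **(T2)** If $\pi_\infty=0$ and the likelihood ratio has no atoms, take $A$ with $P(\tau_A<t)=\beta$.

Under the conditions of (T2), $P(\tau_A<t)$ is continuous in $A$ and falls from $1-\rho$ to 0. The threshold therefore exists for small $\rho$.

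With $\ell=\lceil\log^2(1/\rho)\rceil$, $w=2\ell$ and $H=A/(4\rho)$, the marker is

$$Z_n=\mathbf 1\Big\{\max_{n-\ell\le u\le n}S_u\ge H\Big\},\qquad S_u=\sum_{m=u-\ell+1}^u\Lambda_{m,u}.\tag{6}$$

## IV. Analysis of Decision Procedures

### A. False Discovery Rate

The guarantee holds in the time-uniform sense studied in [14].

**Theorem 1.** *For all inputs, all $K$ and $N$, and every stationary model, MD-Audit satisfies*

$$\mathbb E\max_{n<N}\frac{V_n}{R_n\vee1}\le\alpha.\tag{7}$$

*In particular, it is FDR-valid.*

The proof rests on a bound for the number of streams that look changed at the same time. We obtain it by a random partition, a standard decoupling device [15].

**Lemma 2.** *Let $(\xi^{(k)}_n)_{w\le n\le N}$, $k\in[K]$, be independent binary sequences with $P(\xi^{(k)}_n=1)=p_k$ for all $n$. Let $O_n=\sum_k\xi^{(k)}_n$, and let $D'_n$ count their drops up to $n$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le7$ such that*

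$$O_n\le4O_w+2\log_2(D'_n+2)+\Xi\quad\text{for all }n.\tag{8}$$

*Proof.* Put $\mu=\sum_kp_k$, which we may assume positive, and

$$\Psi=\max_n\frac{2^{O_n}}{(D'_n+1)(D'_n+2)}.$$

For $G\subseteq[K]$, let $\sigma_1<\sigma_2<\cdots$ be the epochs $n<N$ such that some sequence in $G$ drops at $n+1$. Define

$$\Psi_G=\sum_i\frac1{i(i+1)}\prod_{k\notin G}3^{\xi^{(k)}_{\sigma_i}}.$$

The $\sigma_i$ are independent of the sequences outside $G$. Hence $\mathbb E\Psi_G\le\prod_k(1+2p_k)\le e^{2\mu}$.

Let $n$ be the largest maximizer in $\Psi$. If $n=N$, then $\Psi\le2^{O_N}/2$. Otherwise some sequence $k^*$ drops at $n+1$, since the ratio cannot decrease without a drop. For every $G\ni k^*$ we then have $n=\sigma_i$ with $i\le D'_n+1$.

Now average over all $2^K$ sets $G$. Half of them contain $k^*$, and each of the other $O_n-1$ sequences in state 1 contributes an average factor $(1+3)/2=2$. So the average of $\Psi_G$ is at least $\Psi/4$. The two cases together give

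$$\mathbb E\Psi\le4e^{2\mu}+e^\mu/2\le4.5\,e^{2\mu}.$$

Let $\Xi_1=\log_2(1+\Psi e^{-2\mu})$. By Jensen's inequality, $\mathbb E\Xi_1<3$. Since $2/\log 2<3$,

$$O_n\le2\log_2(D'_n+2)+3\mu+\Xi_1.$$

Finally, $3\mu-4O_w=4(\mu-O_w)-\mu\le4(\mu-O_w)^2/\mu=:\Xi_2$. We have $\mathbb E\Xi_2\le4$ because $\operatorname{Var}O_w\le\mu$. Take $\Xi=\Xi_1+\Xi_2$. ∎

*Proof of Theorem 1.* Freeze each marker just before its change point: set $\xi^{(k)}_n=Z^{(k)}_{n\wedge(t^{(k)}-1)}$ if $t^{(k)}>w$, and $\xi^{(k)}\equiv0$ otherwise. Then $\xi^{(k)}$ is a function of $Y^{(k)}$, and by stationarity its mean does not depend on $n$. Lemma 2 applies, with $O_w\le B$ and $D'_n\le D_n$.

Suppose the audit passes at $n$. Then $R_n=M_n\ge7/(\delta\alpha)$. A falsely declared stream has $\tau^{(k)}\le n\wedge(t^{(k)}-1)$. If its alarm is standing, then $\xi^{(k)}_n=1$. Thus (8) and (4) give

$$V_n\le F_n+O_n\le(1-\delta)\alpha M_n+\Xi,$$

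and therefore

$$V_n/R_n\le(1-\delta)\alpha+\delta\alpha\,\Xi/7.$$

The ratio changes only when the audit passes. Taking expectations proves (7). ∎

Some dependence between streams is allowed. Suppose the $Y^{(k)}$ split into $\chi$ groups, each consisting of mutually independent sequences. Applying Lemma 2 to each group proves (7) when the last two terms on the left of (4) are multiplied by $\chi$.

### B. Average Decision Delay

The audit holds back the first alarms until about $1/\alpha$ of them have arrived. These alarms wait about $1/(\alpha K\rho)$ epochs each. Averaging over $K$ streams suggests the second term below.

**Theorem 3.** *In the nominal model, MD-Audit with (5), (6) and either threshold satisfies*

$$\mathrm{ADD}\le\mathrm{ADD}_0+\frac{C_\delta}{\alpha^2K^2\rho}+C_\delta\rho N^2e^{-c_\delta\alpha K}+o(1).\tag{9}$$

*Here $\mathrm{ADD}_0$ is the ADD of the unaudited rule $\tau_A\wedge N$, and $\mathrm{ADD}_0\le I^{-1}\log(1/(\alpha\rho))+C$ for small $\rho$.*

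We first bound the waiting time for general inputs.

**Lemma 4.** *Let the streams be i.i.d., and let each compute its alarm and marker from its own data by the same rule. Put $q_n=P(\tau\le n)$ and $x_n=\alpha Kq_n$. Let $\delta\le1/12$, $\kappa\ge1$ and $n_0\ge w$. Suppose that $q_n\le\kappa\rho n$ for all $n<N$, and that for $n_0\le n<N$,*

$$q_n\ge\frac{\rho n\wedge1}{\kappa},\qquad \mathbb E[F_n+4B]\le(1-5\delta)x_n,\qquad \mathbb ED_n\le\kappa(1+\rho n)x_n.\tag{10}$$

*Then, with $c,C$ depending only on $\delta$ and $\kappa$,*

$$\mathbb E[T-\tau\wedge N]\le\kappa\rho n_0^2+\frac C{\alpha^2K^2\rho}+C\rho N^2e^{-c\alpha K}.\tag{11}$$

*Proof.* The audit passes at $n\ge n_0$ if all of the following hold:

$$M_n\ge(1-\delta)Kq_n,\quad F_n+4B\le(1-4\delta)x_n,\quad 2\log_2(D_n+2)\le\delta x_n,\quad 7/\delta\le\delta x_n.$$

Here $M_n$ is binomial, and $F_n+4B$ is a sum of i.i.d. variables in $[0,5]$. By Chernoff bounds, the first two conditions each fail with probability at most $e^{-cx_n}$. By Markov's inequality, the third fails with probability at most $(\mathbb ED_n+2)2^{-\delta x_n/2}$. The fourth fails only for bounded $x_n$. So the audit fails with probability at most $C(1+\rho n)e^{-cx_n}$.

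With $\mu=Kq_n$, we also have

$$\mathbb E[M_n;M_n>2\mu]\le\mathbb E[M_n2^{M_n-2\mu}]\le2\mu(e/4)^\mu.$$

Consequently,

$$P(\tau\le n<T)\le K^{-1}\mathbb E[M_n;\text{audit fails at }n]\le Cq_n(1+\rho n)e^{-cx_n}.$$

The left side of (11) is $\sum_{n<N}P(\tau\le n<T)$. The epochs $n<n_0$ contribute at most $\kappa\rho n_0^2$. Those with $n_0\le n\le1/\rho$ give the second term of (11), since $\sum_nne^{-an}\le a^{-2}$ for $a>0$. The remaining epochs give the third. ∎

We also need some single-stream estimates. They are of a classical kind (see [16]), and we prove the forms we use. Since $\Omega_n\ge\pi_m\Lambda_{m,n}$ for $n\ge m$, Wald's identity gives

$$\mathbb E[\tau_A-m\mid t=m,\tau_A\ge m]\le I^{-1}\log^+(A/\pi_m)+C.\tag{12}$$

Here we used Lorden's bound [17]: the mean overshoot of a random walk with steps $\zeta$ and positive drift is at most $\mathbb E(\zeta^+)^2/\mathbb E\zeta$. As $\sum_m\pi_m\log(\rho/\pi_m)\le C$, averaging (12) yields

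$$\mathbb E[\tau_A\wedge N-t\mid t\le\tau_A\wedge N]\le I^{-1}\log^+(A/\rho)+\frac C{P(t\le\tau_A\wedge N)}.\tag{13}$$

When $\pi_\infty=0$, this also holds with $N=\infty$.

**Lemma 5.** *Let $\pi_\infty=0$. The following hold for small $\rho$.*

*(a) For each fixed $a\in(0,3/4]$, $\;|d(a)-I^{-1}\log(1/(a\rho))|\le C$.*

*(b) If $\alpha/2\le a'\le a\le3\alpha/2$, then $0\le d(a')-d(a)\le C(a-a')/\alpha$.*

*(c) The threshold (T2) satisfies $c/\alpha\le A\le2/\alpha$.*

*Proof.* (a) We have $P(\tau_A<t)\le1/(1+A)$. So (13) with $A=(1-a)/a$ gives the upper bound.

For the lower bound, let $P(T<t)\le a$ and $\bar d=\mathbb E[T-t\mid T\ge t]<\infty$. Since $P(T<t)=\mathbb E[\Omega_T^{-1};T\ge t]$, Jensen's inequality gives

$$\mathbb E[\log\Omega_T\mid T\ge t]\ge\log(1/(4a)).$$

On $\{T\ge t\}$ we have $\Omega_T\le\rho(1-\rho)^{-(T-t+1)}\Lambda_{t,T}\,\Gamma$, where

$$\Gamma=\sum_{m<t}(1-\rho)^{m-t}\Lambda_{m,t-1}+\sum_{m\ge t}\Lambda_{t,m-1}^{-1}\ge1.$$

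Moreover, $\mathbb E\sqrt\Gamma\le2\sum_{j\ge0}(b/\sqrt{1-\rho})^j\le C$. By Wald's identity,

$$(I+|\log(1-\rho)|)(\bar d+1)\ge\log(1/(a\rho))-C.$$

This proves the lower bound for small $\rho$.

(b) By (a) and monotonicity, $d(\alpha/4)-d(a)\le C$. Put $\theta=4(a-a')/\alpha$; we may assume $\theta\le1$. Use a nearly optimal rule of level $\alpha/4$ with probability $\theta$, and one of level $a$ otherwise. The mixture has level at most $a'$. Its conditional delay is an average of the two delays, with weight at most $4\theta$ on the first.

(c) The upper bound follows from $\alpha/2\le\beta\le1/(1+A)$. The lower bound follows by comparing (13) with (a) at $a=\beta$. ∎

*Proof of Theorem 3.* Write $\tau=\tau_A$. Both thresholds satisfy $c/\alpha\le A\le2/\alpha$. We verify the hypotheses of Lemma 4 with $n_0=\ell^2$.

**Part 1: alarms.** Conditioning on the data at $\tau$ gives $P(t\le\tau\le n)\ge q_nA/(1+A)$. Hence $q_n\le C\rho n$.

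If $t=m$ and $\tau\ge m+\ell$, then $\Lambda_{m,m+\ell-1}<A/\pi_m$. Markov's inequality for $\Lambda^{-1/2}$ gives

$$P(t<\infty,\ \tau\ge t+\ell)\le\sqrt A\,b^\ell\sum_m\sqrt{\pi_m}\le2\sqrt{A/\rho}\;b^\ell,\tag{14}$$

which is negligible. So $P(t\le n<\tau)\le2\rho\ell$ for all $n$. It follows that $q_n\ge c(\rho n\wedge1)$ and $\rho\ell=o(q_n)$, uniformly in $n\ge n_0$.

Next we claim that

$$P(\tau<t,\ \tau\le n)\le\beta P(\tau\wedge t\le n)\le\beta(q_n+2\rho\ell).\tag{15}$$

For (T1), the left side is at most $q_n/(1+A)=\beta q_n$. For (T2), condition on the past and on $\tau\wedge t>n$. The remaining time to the change is again geometric. The odds obey the increasing recursion $\Omega_{u+1}=(\Omega_u+\rho)\Lambda_{u+1,u+1}/(1-\rho)$, now started from $\Omega_n\ge0$. The conditional false alarm probability is therefore at least $\beta$. Hence $\beta\ge P(\tau<t,\tau\le n)+\beta P(\tau\wedge t>n)$, which gives (15).

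**Part 2: markers.** Call a stream *regular* if both of the following hold:

- $S_u\ge H$ whenever $t+\ell-1\le u\le N$;
- $S_\tau\ge H$ if $\ell\le\tau<\infty$.

The first condition fails with probability at most $N\sqrt H\,b^\ell$. For the second, note that the last $\ell$ terms of $\Omega_\tau$ sum to at most $\rho(1-\rho)^{-\ell}S_\tau\le2\rho S_\tau$. If $S_\tau<H$, they make up less than half of $\Omega_\tau$. The posterior probability of $t\le\tau-\ell$ is then at least $A/(2+2A)\ge c$. By (14), irregularity has negligible probability.

In a regular stream, an alarm with $\tau\ge t\vee w$ never lapses. Indeed, $S_\tau\ge H$ keeps the marker at 1 until $\tau+\ell$, and the first condition keeps it there afterwards. By (15),

$$\mathbb EF_n/K\le\beta q_n+O(\rho\ell).$$

Under $h_0$, for $v\le u\le v+\ell$, the statistic $S_u$ is bounded by the martingale $\sum_{m=v-\ell+1}^{v+\ell}\Lambda_{m,u}$, whose mean is $2\ell$. So $S_u$ reaches $H$ in this range with probability at most $2\ell/H\le C\alpha\rho\ell$. In particular,

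$$\mathbb EB/K\le\rho w+2\ell/H=O(\rho\ell).$$

A drop at $u$ requires $S_{u-\ell-1}\ge H>S_u$. In a regular stream this forces $u-\ell-1<t$. Successive drops are more than $\ell$ epochs apart, so each range $[j\ell,(j+1)\ell]$ accounts for at most one of them. Hence

$$\mathbb ED_n/K\le2n/H+N\,P(\text{irregular})\le C\alpha\rho n.$$

**Part 3: conclusion.** These estimates give (10) for small $\rho$, with $\kappa$ depending only on $h_0,h_1,\pi_\infty$. Also $\rho n_0^2=o(1)$. Since $T\ge\tau\wedge N$ and $P(t\le\tau\wedge N)\ge cq_N\ge c$,

$$\mathrm{ADD}\le\mathrm{ADD}_0+C\,\mathbb E[T-\tau\wedge N].$$

Now (11) gives (9), and (13) gives the bound on $\mathrm{ADD}_0$. ∎

### C. Lower Bounds and the Critical Number of Streams

**Theorem 6.** *In the nominal model, for all $K$ and $\rho$, every valid procedure has $\mathrm{ADD}\ge(1-\pi_\infty)\rho g^2$, where*

$$g=\Big\lfloor\frac1{576\,\rho\,(\alpha K\vee1)}\Big\rfloor\ \text{ if it is FDR-valid},\qquad g=\Big\lfloor\frac1{576\,\rho}\Big\rfloor\ \text{ if it is FWER-valid}.$$

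*Proof.* Assume $g\ge1$, and note that $9g<N$. Fix $k$ and put

$$u=\frac1{8g}\sum_{m=1}^{8g}P(T^{(k)}<m+g\mid t^{(k)}=m).$$

Consider a second model. Stream $k$ has no change point. It alternates between $8g$ independent draws from $h_0$ and $g$ independent draws from $h_1$, with a uniformly random phase, so it is stationary. The other streams are nominal, except that change points beyond $9g$ are replaced by $\infty$. This is a mixture of stationary models.

The first epoch $m\ge1$ at which an $h_1$ run begins in stream $k$ is uniform on $[9g]$. Given any value $m\le8g$, the data through epoch $m+g-1$ have their nominal law given $t^{(k)}=m$. So the event

$$Q=\{m\le8g,\ T^{(k)}<m+g\}$$

has probability $8u/9$, and on $Q$ stream $k$ is falsely declared. For an FWER-valid procedure this gives $u\le9\alpha/8<5/6$.

For an FDR-valid procedure, let $s$ be the number of finite change points. It is independent of $m$, and $\mathbb Es\le9g\rho K\le1/(64\alpha)$. Hence $P(s>1/(8\alpha))\le1/8$. On $Q$ the false discovery proportion is at least $1/(1+s)$. Therefore

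$$\alpha\ge\frac{(8/9)(u-1/8)}{1+1/(8\alpha)},$$

which gives $u\le53/64<5/6$.

Return to the nominal model. For $m\le8g$ we have $\pi_m\ge\frac34(1-\pi_\infty)\rho$. In both cases, then,

$$P(t^{(k)}\le8g,\ T^{(k)}\ge t^{(k)}+g)\ge(1-\pi_\infty)\rho g.\tag{16}$$

Multiply by $g$, sum over $k$, and bound the denominator of (3) by $K$. ∎

We can now state the main result. Let $\mathrm{ADD}^*$ be the infimum of the nominal ADD over all FDR-valid procedures.

**Theorem 7.** *Let $\pi_\infty=0$, and let the likelihood ratio have no atoms. Suppose that $\rho^{-1}\log(1/\rho)\le N\le\rho^{-2}$ and $K\ge\log^2(1/\rho)$. For every $\delta\in(0,1/12]$,*

$$\frac c{\alpha^2K^2\rho}-o(1)\;\le\;\mathrm{ADD}^*-d(\alpha)\;\le\;C\delta+\frac{C_\delta}{\alpha^2K^2\rho}+o(1).\tag{17}$$

*In particular, $\mathrm{ADD}^*-d(\alpha)\to0$ if and only if $K^2\rho\to\infty$. Even a procedure that controls the FDR only in the nominal model has $\mathrm{ADD}\ge d(\alpha)-o(1)$.*

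*Proof.* **Part 1: upper bound.** Use threshold (T2). Shiryaev's theorem [3] states that $\tau_A$ minimizes $\mathbb E(T-t)^+$ over stopping times $T\ge0$, randomized or not, with $P(T<t)\le\beta$. Mixing a competitor with $T=0$ raises its false alarm probability to $\beta$ without changing its conditional delay. So $\tau_A$ attains $d(\beta)$.

Since $P(t>N)\le\rho$, Lemma 5 gives

$$\mathrm{ADD}_0\le d(\beta)+o(1)\le d(\alpha)+C\delta+o(1).$$

The third term in (9) is $o(1)$. Theorems 1 and 3 now give the upper bound.

**Part 2: lower bound.** Take any procedure with nominal FDR at most $\alpha$. Choose $k$ uniformly at random and write $(T,t)=(T^{(k)},t^{(k)})$. The other streams act as independent randomization, so $T$ is a randomized single-stream stopping time. Its conditional delay is the ADD, and

$$P(T<t)\le\mathbb EV_{N-1}/K+P(t>N)\le\alpha+\rho.$$

With Lemma 5(b), this proves the last assertion.

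Now let the procedure be FDR-valid, and put $T'=T\wedge\tau_{1/\rho}$. Then $P(T'<t)\le P(T<t)+\rho$. By Lemma 5,

$$\mathbb E(T'-t)^+\ge d(\alpha+2\rho)\,[P(T\ge t)-\rho]\ge(d(\alpha)-o(1))\,P(T\ge t).$$

The difference $(T-t)^+-(T'-t)^+$ is nonnegative. On $\{t\le8g\}$ it is at least $g\mathbf 1\{T\ge t+g\}-(\tau_{1/\rho}-t)^+$. By (16) and (12), its mean is at least

$$\rho g^2-C\rho g\log(1/\rho)\ge\rho g^2/2-o(1).$$

Hence $\mathrm{ADD}\ge d(\alpha)+\rho g^2/2-o(1)$, which gives the lower bound in (17). The equivalence follows because $\delta$ is arbitrary. ∎

## V. Extension to Unknown Distributions

The nominal densities were needed only for speed, not for validity. On a finite alphabet they can be dispensed with, to first order.

### A. Model and Problem Formulation

Let the alphabet $\mathcal X$ be finite. Let $\rho=\lambda/N$ with $\lambda\ge1$ fixed, and let $N\to\infty$. The streams are i.i.d. with prior (2). Each has $X_n=Y_n$ for $n<t$ and $X_n=Y'_n$ for $n\ge t$. Here $Y$, $Y'$ and $t$ are independent, and $Y,Y'$ are stationary and ergodic with distinct laws $P_0,P_1$. The procedure knows only $\mathcal X$, $\alpha$, $K$ and $N$. Constants in this section may depend on all fixed parameters.

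### B. Decision Procedure

Enumerate all *scores* $f:\mathcal X^r\to\mathbb Q$, $r\ge1$, by an index $j\ge1$. For each $j$ and each $i\ge0$, run a copy of MD-Audit with $\delta=1/12$ at level

$$\alpha_{j,i}=\frac{\alpha\,2^{-j}}{(i+1)(i+2)}.$$

Take $(\ell,H)=(\lceil\log^2N\rceil,\log N)$ if $i=0$, and $(\ell,H)=(\lceil2^{-i}N\rceil,2^{-i}N)$ if $i\ge1$. With $w=2(\ell+r)$, define

$$S_u=\max_{u-\ell<m\le u}\sum_{v=m}^uf(X_{v-r+1},\ldots,X_v),\qquad Z_n=\mathbf 1\Big\{\max_{n-\ell-r\le u\le n}S_u\ge H\Big\},\tag{18}$$

and $\tau=\min\{n\ge w:Z_n=1\}$.

MD-Universal declares a stream as soon as some copy does. By (4), only the finitely many copies with $\alpha_{j,i}K\ge84$ can ever declare.

**Theorem 8.** *MD-Universal is FDR-valid. In the model of Section V-A:*

*(a) If $K\to\infty$, then $\mathrm{ADD}=o(N)$.*

*(b) Let $P_0,P_1$ be Markov chains of finite order with positive transition probabilities, and let $I$ be the KL rate of $P_1$ from $P_0$. If $K^2\log N/N\to\infty$, then $\mathrm{ADD}\sim I^{-1}\log N$. In this regime, every procedure with $\mathrm{FDR}\le\alpha$ in this model has $\mathrm{ADD}\ge(1-o(1))I^{-1}\log N$.*

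By Theorem 6, the conclusion of (a) is unattainable with bounded $K$, and unattainable for any $K$ under the FWER.

*Proof.* Each false declaration is a false declaration of some copy, and no copy has more declarations than the union. So the false discovery proportion is at most the sum of those of the copies. As $\sum\alpha_{j,i}=\alpha$, Theorem 1 gives validity.

**Part 1: common estimates.** Consider any procedure with $\mathrm{FDR}\le\alpha$. Let $s$ count the streams with $t\le N$, and let $V'$ count the falsely declared ones among them. The false discovery proportion is at least $V'/(s\vee1)$. Since $s/K$ tends in probability to a positive constant, for large $K$ and $N$ we have

$$K^{-1}\sum_kP(T^{(k)}\ge t^{(k)})=\mathbb E(s-V')/K\ge c.\tag{19}$$

Fix one copy. Let $E_n$ be the event that $S_u\ge H$ for some $u\le n$ with $u<t$. Let $E'$ be the event that some $\ell$ consecutive scores, computed wholly from post-change data up to $N$, sum to less than $H$.

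Outside $E'$, we have $S_u\ge H$ for $t+\ell+r-2\le u\le N$. Then $\tau\wedge N\le t+w$, and each drop is due to a distinct exceedance at an epoch $u<t$. Consequently, for $w\le n\le N$,

$$\begin{gathered}P(t\le n)-\rho w-P(E')\le q_n\le\rho n+P(E_n),\\ \mathbb E[F_n+4B]/K\le P(E_n\cup E')+4q_w.\end{gathered}\tag{20}$$

Below we apply Lemma 4 at level $\alpha_{j,i}$ with $\kappa=4/(1-\pi_\infty)$.

**Part 2: ergodic laws.** Since $P_0\ne P_1$, some score has $\mathbb E_0f<0$ and $\mathbb E_1f>1$. Fix its index $j$, take $i\ge1$, and put $\theta=2^{-i}$.

By the ergodic theorem, the centered partial sums of scores up to $N$ are uniformly $o(N)$ almost surely, under either law. So $P(E_N\cup E')\to0$. A stream has at most $1/\theta$ drops, so $\mathbb ED_N/K\to0$.

Take $n_0=\lceil\sqrt\theta N\rceil$. By (20), $\mathbb E[F_n+4B]/K\le C\theta$ for large $N$, while $q_n\ge c\sqrt\theta$ for $n\ge n_0$ if $i$ is large. Since $\sqrt\theta/\alpha_{j,i}\to0$ as $i\to\infty$, the hypotheses of Lemma 4 hold for each large $i$ and all large $N$.

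By (11), the mean waiting time is at most $\kappa\lambda\theta N+o(N)$. Also $\mathbb E(\tau\wedge N-t)^+\le w+NP(E')$. By (19), $\limsup\mathrm{ADD}/N\le C\theta$, with $C$ independent of $i$. Letting $i\to\infty$ proves (a).

**Part 3: Markov laws.** View both chains as having order $r-1$, with transition probabilities $p_0,p_1$. Given $\varepsilon>0$, choose a score with

$$(1+\varepsilon)f\le\log(p_1/p_0),\qquad \mathbb E_1f>I/(1+2\varepsilon),$$

and take $i=0$. Markov's inequality for the likelihood ratio gives $P_0(S_u\ge H)\le\ell N^{-1-\varepsilon}$. The expected number of pre-change exceedances up to $n$ is thus at most $n\ell N^{-1-\varepsilon}=o(\rho n)$.

By the Chernoff bound for finite irreducible chains, $L$ consecutive post-change scores sum to less than $LI/(1+2\varepsilon)$ with probability at most $Ce^{-cL}$. Hence $P(E')$ is negligible. By (20), Lemma 4 applies with $n_0=w^2$, and the mean waiting time is $O(N/K^2)+o(1)=o(\log N)$.

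Take $L=\lceil(1+2\varepsilon)I^{-1}\log N\rceil$. Treating the event $t<w$ separately,

$$\mathbb E(\tau\wedge N-t-L-r)^+\le w(Ce^{-cL}+\rho w)+NP(E')=o(1).\tag{21}$$

With (19), this gives $\mathrm{ADD}\le L+o(\log N)$. Since $\varepsilon$ is arbitrary, the upper bound follows.

For the lower bound we use a change of measure as in [18]. Fix $k$. Let $\Lambda_{m,n}$ now denote the likelihood ratio of $t=m$ against $t=\infty$ for stream $k$ up to epoch $n$. Put $L'=\lfloor(1-2\varepsilon)I^{-1}\log N\rfloor$. Then

$$P(t\le T<t+L',\ \Lambda_{t,T}\le N^{1-\varepsilon})\le\rho N^{1-\varepsilon}\sum_mP(m\le T<m+L'\mid t=\infty)\le\rho N^{1-\varepsilon}L'\to0.$$

By the strong law, the probability that $\Lambda_{t,n}>N^{1-\varepsilon}$ for some $t\le n<t+L'$ also tends to zero. So $P(t\le T<t+L')\to0$ uniformly in $k$. By (19), $\mathrm{ADD}\ge(1-o(1))L'$. ∎

## VI. Extension to Streams That Are Removed When Declared

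In [1], a declared stream is no longer observed, so its later drops are hidden. Stationarity still lets us audit once and extrapolate the result in time.

**Theorem 9.** *Consider the nominal model with $\rho=\lambda/N$, $\lambda\ge1$ fixed, and fix $\varepsilon\in(0,1/4]$. There is an FDR-valid procedure that never observes a declared stream and satisfies, uniformly in $K$ as $N\to\infty$,*

$$\mathrm{ADD}\le(1+2\varepsilon)\frac{\log N}I+\frac{C'}{\alpha^2K^2\rho}+O(1).$$

*Here $C'$ depends only on $\varepsilon$, $\lambda$ and $\pi_\infty$.*

Theorem 6 applies to such procedures as well, so the order of the second term cannot be improved when $\alpha K\ge1$.

*Proof.* Use the marker (18) and its alarm time, with $i=0$, $r=1$ and $f=\log(h_1/h_0)/(1+\varepsilon)$. With $\kappa=4/(1-\pi_\infty)$, put

$$y=\lceil8/\varepsilon\rceil\vee\lceil KN^{-2/3}\rceil,\qquad \Delta=\Big\lceil\frac{92\kappa yN}{\alpha K}\Big\rceil,\qquad n_1=w+\Delta-1,\qquad J_n=\Big\lceil\frac{n-w+1}\Delta\Big\rceil.$$

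Declare nothing before $n_1$. If $F_{n_1}+B>y$, never declare. Otherwise, at every $n\in[n_1,N)$ with $M_n\ge23yJ_n/\alpha$, declare all alarmed streams. After $n_1$ the rule uses only $M_n$, so it needs no data from declared streams.

**Part 1: validity.** Assume $n_1<N$, since otherwise nothing is declared. In a stationary model, let $U_j$ count the streams with $\tau^{(k)}<t^{(k)}\wedge(w+j\Delta)$, and put $\mu=\mathbb EU_1$. Each $U_j$ is a sum of independent indicators. Stationarity and a union bound over $j$ blocks give $\operatorname{Var}U_j\le\mathbb EU_j\le j\mu$.

Let $U^*=\sup_jU_j/j$. Since $U_j$ is nondecreasing, $U^*\le2\sup_{i\ge0}2^{-i}U_{2^i}$. Summing the variances over $i$ gives

$$\|U^*\|_2\le2\mu+2\sqrt{2\mu}\le3\mu+2.$$

Take the frozen markers $\xi^{(k)}$ from the proof of Theorem 1. Let $\eta_k$ indicate that $\xi^{(k)}_w=1$ or that $\xi^{(k)}$ drops by $n_1$. The $\eta_k$ are independent, and $\sum_k\eta_k\le F_{n_1}+B$.

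A stream counted in $U_1$ either has such a drop or has $\xi^{(k)}_{n_1}=1$. The latter event has the same probability as $\xi^{(k)}_w=1$. So $\sum_k\mathbb E\eta_k\ge\mu/2$, and a Chernoff bound gives $P(F_{n_1}+B\le y)\le e^{y-\mu/4}$.

At a declaration epoch, $V_n/R_n\le\alpha U^*/(23y)$. By the Cauchy-Schwarz inequality,

$$\mathrm{FDR}\le\frac\alpha{23y}(3\mu+2)\min\{1,e^{y/2-\mu/8}\}\le\frac\alpha{23y}\Big(12y+2+\frac{24}e\Big)\le\alpha.$$

**Part 2: delay.** The single-stream estimates in Part 3 of the proof of Theorem 8, including (21), remain true. The required Chernoff bound holds because $\mathbb E_1(h_0/h_1)^\theta\le1$ for $\theta\in[0,1]$. Thus $q_n\le2\rho n$, and $q_n\ge n/(\kappa N)$ for $w^2\le n\le N$. Also $n_1\ge N^{1/3}\ge w^2$ for large $N$. We bound the mean waiting time in three steps.

First, the epochs before $n_1$ contribute at most $2\rho n_1^2\le C'/(\alpha^2K^2\rho)+o(1)$.

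Second, suppose $n_1<N$. By (20), the number of streams contributing to $F_{n_1}+B$ is binomial with mean $O(y\ell N^{-\varepsilon})$. It reaches $y/2$ with probability at most $(N^{-\varepsilon/2})^{y/2}\le N^{-2}$ for large $N$. A failed audit therefore contributes $o(1)$.

Third, after a successful audit, $J_n\le2n/\Delta$ gives $23yJ_n/\alpha\le Kq_n/2$. So alarms wait at $n$ only if $M_n<Kq_n/2$. These epochs contribute at most $\sum_nq_ne^{-Kq_n/8}\le C'/(K^2\rho)$.

Finally, $P(t\le\tau\wedge N)\ge(1-\pi_\infty)/2$ for large $N$. Combining these bounds with (21) completes the proof. ∎

## VII. Conclusion

For independent streams, pre-change stationarity is enough to control the FDR of sequential change declarations. In the i.i.d. model with rare geometric changes, the price of this guarantee falls as $K^{-2}$. Under the conditions of Theorem 7 it vanishes once $K$ is large compared with the square root of the mean time to a change. Under the FWER the delay stays at least proportional to that mean time, however many streams there are.

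The results are theoretical, and the constants have not been optimized. The comparison up to $o(1)$ is proved only for $\pi_\infty=0$ and for streams that remain observable. The exact constant in the $K^{-2}$ term, and the effect of strong dependence between streams, remain open.
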